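# A Short Proof of Asymptotic Optimality for Detecting a Correlation Change under a Sampling Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chaudhuri, Fellouris and Tajer studied independent Gaussian sources, sampled two at a time, in which unknown pairs acquire a known positive correlation at an unknown time. Their main result is that a single policy minimizes Lorden's worst-case delay, to first order as the false alarm rate vanishes, for every set of correlated pairs. A short, self-contained proof is given here. The lower bound is one application of Jensen's inequality, and the upper bound is a recursion around the cycle of pairs. One switching rule is added to their policy, because without it the policy is shown to be suboptimal, and its published delay bound false, whenever some pair stays uncorrelated. For the unmodified policy, the same proof gives first-order optimality under Pollak's criterion. It also gives the published bound whenever the change does not interrupt a visit to an uncorrelated pair, up to two extra samples if the required mean time to false alarm is below $e^2$.

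## I. INTRODUCTION

A monitor that can read only a few of its sources at a time must decide both where to look and when to raise an alarm. A natural approach is to visit the candidates cyclically and to stay with each one until Page's CUSUM statistic [2] returns to zero or reaches a threshold. For independent streams, this rule was studied by Dragalin [3] and by Xu, Mei and Moustakides [4]. Chaudhuri, Fellouris and Tajer [1] applied it to pairs of Gaussian sources. They deduce first-order optimality under Lorden's criterion [5] from a universal lower bound [1, Theorem 4.1] and an explicit upper bound [1, Theorem 5.1].

The upper bound needs a correction. Its proof assumes that the worst history leaves the statistic at zero. However, the change may find the statistic near the threshold on an *uncorrelated* pair, and its return to zero then costs a first-order amount of time. We show in Section VI that [1, Theorem 5.1] is false as stated whenever an uncorrelated pair exists. The later paper [6] uses a weaker criterion, which conditions only on data from affected sources.

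In this paper we prove the optimality result of [1] under its original criterion, for every admissible post-change covariance matrix. We add one instruction to the policy: leave a pair when the statistic drops by $h$ from its maximum. A single argument covers both finite $h$ and the policy of [1], which is the case $h=\infty$. There are two simplifications.

- The lower bounds in [1], [6], [7] follow Lai [8], whose method selects a favorable time window, truncates the likelihood ratio and controls its running maximum. We average over the change-point and apply Jensen's inequality once. The result is non-asymptotic and uses no second moment.
- The upper bound in [1] splits the delay into two random sums, treats each through i.i.d. subsequences and geometric counts, and quotes results on CUSUM tests and overshoots. We use one recursion and prove the random-walk estimates that it needs.

Randomized policies that are first-order optimal under Lorden's criterion are already provided by the general theory of Veeravalli, Fellouris and Moustakides [7], through windowed maximum likelihood estimation and forced exploration. Huang et al. [9] use restarted bandit algorithms, assuming sub-Gaussian log-likelihood ratios, which excludes the present model. Our drop rule is Page's test run in the opposite direction, and it serves the same purpose as those windows and restarts. Our lower bound combines Wald's Jensen argument for expected sample sizes [10] with Moustakides' weighting of change-points [11]. A related Bayesian information bound appears in [12]. The division into stages and the constants $p_\pm$ are taken from [1].

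The optimality proof is contained in Sections III–V. Section VI and the Appendix concern only the unmodified policy and its published constant.

## II. PROBLEM FORMULATION

Let $\mathbf X(1),\mathbf X(2),\dots$ be independent, centered Gaussian vectors in $\mathbb R^p$. Their covariance matrix is the identity up to an unknown time $\nu\ge0$, and $\Sigma$ afterwards. We call the covariance matrix $\Sigma$ *admissible* if it has unit diagonal, its other entries lie in $\{0,\rho\}$, and at least one of them equals $\rho$. Here $\rho\in(0,1)$ is known. There are $K=\binom p2$ pairs of sources. We write $\mathcal A$ for the set of pairs correlated under $\Sigma$, and $a=|\mathcal A|\ge1$. The law of the data is $\mathbb P_\nu^\Sigma$, or $\mathbb P_\infty$ if no change occurs.

A policy $(S,T)$ observes at time $t$ one pair $S_t$, chosen from past observations. It raises the alarm at a stopping time $T\ge1$ of the observed filtration $(\mathcal F_t)$. For $\gamma>1$, let $\Delta(\gamma)$ be the class of policies with $\mathbb E_\infty[T]\ge\gamma$. The delays of Lorden [5] and Pollak [13] are, respectively,

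$$
D^\Sigma=\sup_{\nu\ge0}\operatorname{ess\,sup}\,\mathbb E_\nu^\Sigma[(T-\nu)^+\mid\mathcal F_\nu],
\qquad
\bar D^\Sigma=\sup_{\nu}\mathbb E_\nu^\Sigma[T-\nu\mid T>\nu],
$$

where the second supremum is over $\nu$ with $\mathbb P_\infty(T>\nu)>0$. Clearly $\bar D^\Sigma\le D^\Sigma$. We seek a policy in $\Delta(\gamma)$, not depending on $\Sigma$, for which $D^\Sigma\sim\inf_{\Delta(\gamma)}D^\Sigma$ for every admissible $\Sigma$. All limits are taken as $\gamma\to\infty$ with $p$ and $\rho$ fixed.

## III. NOTATIONS AND STATISTICS

Let $P_0$ and $P_\infty$ be the laws of the data from one correlated and one uncorrelated pair. Let $\lambda(t;s)$ be the log-likelihood ratio of $P_0$ against $P_\infty$ for the observation of pair $s$ at time $t$. For a fixed pair we write $\lambda_t$, or simply $\lambda$, and set $\Lambda_n=\lambda_1+\dots+\lambda_n$. For an observation $(X,X')$,

$$
\lambda=\mathcal I+\frac\rho4\left(\frac{(X+X')^2}{1+\rho}-\frac{(X-X')^2}{1-\rho}\right),
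\qquad \mathcal I:=-\tfrac12\log(1-\rho^2).
$$

In polar coordinates, the squares of two independent standard normals are $\xi(1\pm\cos\theta)$, where $\xi$ is standard exponential and $\theta$ is an independent uniform angle. Hence

$$
\lambda=\mathcal I+\mu\xi,\qquad
\mu=\begin{cases}\rho\cos\theta&\text{under }P_0,\\[2pt] \rho(\cos\theta-\rho)/(1-\rho^2)&\text{under }P_\infty.\end{cases}
\tag{1}
$$

Under both laws, $\lambda$ has a continuous distribution with support $\mathbb R$. Moreover,

$$
E_0[\lambda]=\mathcal I,\qquad \mathcal V:=\operatorname{Var}_0[\lambda]=\rho^2,\qquad
\mathcal J:=-E_\infty[\lambda]=\frac{\rho^2}{1-\rho^2}-\mathcal I>0.
$$

The maximal inequality for likelihood-ratio martingales gives, for $x>0$,

$$
P_\infty\big(\sup_n\Lambda_n\ge x\big)\le e^{-x},\qquad
P_0\big(\inf_n\Lambda_n\le -x\big)\le e^{-x}.
\tag{2}
$$

Fix $A=\log\gamma$. For $y\in[0,A)$, let $c(y)$ be the mean time under $P_0$ for Page's statistic $W_n=(W_{n-1}+\lambda_n)^+$ to reach $[A,\infty)$ from $W_0=y$. This function is non-increasing, and we put $c=c(0)$. For $x\ge0$, let $r(x)=E_\infty[\inf\{n\ge1:\Lambda_n\le-x\}]$. Finally, set

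$$
p_+=P_\infty(\Lambda_n\le0\ \ \forall n),\qquad p_-=P_0(\Lambda_n\ge0\ \ \forall n).
$$

*Lemma 3.1:* We have $p_\pm>0$ and $r(0)=1/p_+$. With $\kappa=\max\{\rho,\ \mathcal I+2\rho/\pi\}$,

$$
c\le\frac{A+\kappa}{\mathcal I},\qquad r(x)\le\frac{x+\rho/(1-\rho)}{\mathcal J}.
$$

*Proof:* We first check that

$$
E_0[\lambda-x\mid\lambda\ge x]\le\kappa,\qquad x\ge0.
\tag{3}
$$

For $x\ge\mathcal I$, the excess is exponential with mean $\mu\le\rho$, given $\mu$. For $x<\mathcal I$, the left side is at most $E_0[\lambda\mid\lambda\ge\mathcal I]=\mathcal I+2\rho/\pi$. By conditioning on the time of crossing and the preceding position, we see that $\Lambda$ overshoots $A$ by at most $\kappa$ on average. Wald's identity and $W_n\ge\Lambda_n$ now give the bound on $c$. The bound on $r$ follows in the same way, since $\mu\ge-\rho/(1-\rho)$ under $P_\infty$.

The rest is classical duality (see [14, Chapter VIII]). By time reversal, $P_\infty(\Lambda_1>0,\dots,\Lambda_n>0)\,p_+$ is the probability that $\Lambda$ first attains its overall maximum at time $n\ge0$. These probabilities sum to one because $\Lambda_n\to-\infty$, so $r(0)p_+=1$. The same argument for $-\Lambda$ under $P_0$ gives $p_->0$. ∎

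## IV. UNIVERSAL ASYMPTOTIC LOWER BOUND

The following inequality implies [1, Theorem 4.1].

*Theorem 4.1:* Let $\Sigma$ be admissible and $(S,T)\in\Delta(\gamma)$, and put $d=\bar D^\Sigma$. Then

$$
\mathcal I d+\log d+1\ge\log\gamma .
\tag{4}
$$

Consequently,

$$
\inf_{\Delta(\gamma)}D^\Sigma\ \ge\ \inf_{\Delta(\gamma)}\bar D^\Sigma\ \ge\ \frac{\log\gamma}{\mathcal I}-O(\log\log\gamma).
$$

*Proof:* Assume $d<\infty$. Fix $n\ge1$, and let $\tau=\min\{T,n\}$ and $m=\mathbb E_\infty[\tau]$. Define

$$
Z_t=\sum_{k\le t}\lambda(k;S_k)\mathbf 1\{S_k\in\mathcal A\},\qquad
\langle f_\nu\rangle=\frac1m\sum_{\nu\ge0}\mathbb E_\nu^\Sigma[f_\nu;\ \tau>\nu].
$$

The numbers $\mathbb P_\nu^\Sigma(\tau>\nu)=\mathbb P_\infty(\tau>\nu)$ sum to $m$. Thus $\langle\cdot\rangle$ is an expectation, and $\langle\tau-\nu\rangle\le d$. After the change, each increment of $Z$ has conditional mean $\mathcal I$ or $0$, so $\langle Z_\tau-Z_\nu\rangle\le\mathcal Id$.

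On $\{\tau>\nu\}$, the likelihood ratio of $\mathbb P_\nu^\Sigma$ against $\mathbb P_\infty$ at time $\tau$ is $e^{Z_\tau-Z_\nu}$. Jensen's inequality therefore gives

$$
e^{-\mathcal Id-1}\le\big\langle e^{-(Z_\tau-Z_\nu)-(\tau-\nu)/d}\big\rangle
=\frac1m\,\mathbb E_\infty\Big[\sum_{\nu<\tau}e^{-(\tau-\nu)/d}\Big]
\le\frac1m\sum_{k\ge1}e^{-k/d}\le\frac dm .
$$

As $n\to\infty$, we have $m\uparrow\mathbb E_\infty[T]\ge\gamma$, which proves (4). For the last claim, either $d>(\log\gamma)/\mathcal I$, or we may replace $\log d$ by $\log((\log\gamma)/\mathcal I)$ in (4). ∎

## V. PROPOSED PROCEDURE

List the pairs in any order as $s_1,\dots,s_K$, with indices modulo $K$, and fix $h\in(0,\infty]$. The policy works in *stages*, beginning with $s_1$. A stage on $s_j$ samples this pair repeatedly. It keeps the sum $Y$ of the log-likelihood ratios collected in the stage and the running maximum $Y^*$ of that sum, both starting at $0$. After each observation:

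- if $Y\ge A=\log\gamma$, the stage ends and the alarm is raised;
- if $Y\le\max\{0,Y^*-h\}$, the stage ends and a stage on $s_{j+1}$ begins;
- otherwise, the stage continues.

For $h=\infty$ this is the policy of [1]. Let $Y_\nu$ be the sum carried from time $\nu$ to time $\nu+1$, so that $Y_\nu=0$ exactly when a new stage is about to begin. Put

$$
B:=c+\frac{K-a}{p_+\big(1-(1-p_-)^a\big)},\qquad \varepsilon:=c\,e^{-h}.
$$

*Theorem 5.1:* The policy belongs to $\Delta(\gamma)$ for all $\gamma>1$ and $h\in(0,\infty]$. If $\varepsilon<1$, then for every admissible $\Sigma$ and every $\nu\ge0$, on $\{T>\nu\}$,

$$
\mathbb E_\nu^\Sigma[T-\nu\mid\mathcal F_\nu]\le\frac B{1-\varepsilon}
+r\big(\min\{Y_\nu,h\}\big)\,\mathbf 1\{Y_\nu>0,\ S_{\nu+1}\notin\mathcal A\}.
\tag{5}
$$

*Proof:* *False alarms.* Each stage takes at least one sample. Under $\mathbb P_\infty$, given the past, it ends in an alarm with probability at most $1/\gamma$, by (2). Hence $\mathbb P_\infty(T>n)\ge(1-1/\gamma)^n$, and $\mathbb E_\infty[T]\ge\gamma$.

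*One stage.* Consider a stage on a correlated pair after the change, currently at level $y\in[0,A)$, with any history. Let $\delta$ be its remaining length and $Y'$ its final sum. Put $q=P_0(Y'\ge A)$ and $u=P_0(Y'>y)$.

Run Page's statistic from $y$ on the data of this pair. It cannot reach $A$ before step $\delta$, and at that step it equals $(Y')^+$. If $Y'\le y$, it then needs at least $c(y)$ further steps on average. Thus $c(y)\ge E_0[\delta]+(1-u)c(y)$, which gives

$$
E_0[\delta]\le cu .
$$

The event $\{y<Y'<A\}$ is empty if $h=\infty$. For finite $h$, it requires a drop of $h$ from a maximum exceeding $y+h$. The current maximum is below $y+h$, so this drop starts at some future step $n<\delta$. By (2),

$$
u-q\le\sum_{n\ge1}P_0(\delta>n)\,e^{-h}\le e^{-h}E_0[\delta]\le\varepsilon u .
$$

Also, $u\ge p_-$ when $y=0$. With $c'=c/(1-\varepsilon)$ and $q'=(1-\varepsilon)p_-$, we conclude that

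$$
E_0[\delta]\le qc',\qquad\text{and}\qquad q\ge q'\ \text{ if }y=0 .
\tag{6}
$$

*One cycle.* Let $d_j$ be the mean time to the alarm from the beginning of a post-change stage on $s_j$. It is finite, because at every step the event $\lambda\ge A$ has conditional probability bounded away from zero. By (6) and Lemma 3.1,

$$
d_j\le qc'+(1-q)d_{j+1}\ \text{ if }s_j\in\mathcal A,\qquad
d_j\le 1/p_++d_{j+1}\ \text{ if }s_j\notin\mathcal A .
$$

So $x_j=(d_j-c')^+$ satisfies $x_j\le(1-q')x_{j+1}$ in the first case and $x_j\le x_{j+1}+1/p_+$ in the second. Going once around the cycle gives

$$
x_j\le(1-q')^a x_j+(K-a)/p_+ .
$$

By concavity, $1-(1-q')^a\ge(1-\varepsilon)\big(1-(1-p_-)^a\big)$. Hence $d_j\le B/(1-\varepsilon)$ for all $j$.

This proves (5) when $Y_\nu=0$. Otherwise the change interrupts a stage on some $s_j$. If $s_j\in\mathcal A$, then by (6) the mean delay is at most $qc'+(1-q)d_{j+1}\le B/(1-\varepsilon)$. If $s_j\notin\mathcal A$, the stage ends no later than when the sum has fallen by $\min\{Y_\nu,h\}$. The mean delay is then at most $r(\min\{Y_\nu,h\})+d_{j+1}$. ∎

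The main result follows.

*Corollary 5.1:* For $\gamma>e$, take $h=2\log\log\gamma$. The policy belongs to $\Delta(\gamma)$ and, for every admissible $\Sigma$,

$$
D^\Sigma\le\frac{\log\gamma}{\mathcal I}+\frac{2\log\log\gamma}{\mathcal J}+O(1),
\qquad
D^\Sigma\sim\inf_{\Delta(\gamma)}D^\Sigma\sim\frac{\log\gamma}{\mathcal I}.
$$

*Proof:* By Lemma 3.1, $B\le A/\mathcal I+O(1)$, $\varepsilon=c/A^2=O(1/A)$ and $r(h)\le h/\mathcal J+O(1)$. Apply Theorems 5.1 and 4.1. ∎

The same conclusion holds for $\bar D^\Sigma$ and for the criterion of [6], which lies between $\bar D^\Sigma$ and $D^\Sigma$.

## VI. THE UNMODIFIED PROCEDURE

In this section $h=\infty$, so $\varepsilon=0$. The delay claim of [1, Theorem 5.1] is that $D^\Sigma$ is at most

$$
B^*:=\frac{\log\gamma}{\mathcal I}+\mathcal I+\frac{\mathcal V}{\mathcal I}
+\frac{K-a}{p_+\big(1-(1-p_-)^a\big)} .
$$

The Appendix shows that $B\le B^*$ whenever $\gamma\ge\min\{e^2,1/(1-\rho^2)\}$. For smaller $\gamma>1$ we claim only $B\le B^*+2$.

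*Theorem 6.1:* Let $h=\infty$ and let $\Sigma$ be admissible.

(i) The conditional mean delay is at most $B$ on every history with $Y_\nu=0$ or $S_{\nu+1}\in\mathcal A$. In particular, $D^\Sigma\le B$ if $a=K$.

(ii) $\bar D^\Sigma\le B+1/((1-\rho)\mathcal J)$. Thus the policy is first-order optimal under Pollak's criterion.

(iii) If $a<K$, then $D^\Sigma\sim(1/\mathcal I+1/\mathcal J)\log\gamma$. Thus $D^\Sigma>B^*$ for all large $\gamma$.

*Proof:* Part (i) is a case of (5).

For (ii), the variables $\lambda(t;S_t)$, $t\le\nu$, are i.i.d., with sampling continued arbitrarily after an alarm. Let $W$ be Page's statistic formed from them, with $W_0=0$. By time reversal, $W_\nu$ has the law of $\max_{0\le n\le\nu}\Lambda_n$ under $P_\infty$, so its mean is at most $1$ by (2). Moreover, $\{T>\nu\}=\{\max_{t\le\nu}W_t<A\}$, and $Y_\nu=W_\nu$ on this event.

A coordinatewise non-decreasing function and a coordinatewise non-increasing function of independent real variables have non-positive covariance (Harris' inequality; see [15]). Applied to $W_\nu$ and $\mathbf 1\{T>\nu\}$, this gives $\mathbb E_\nu^\Sigma[Y_\nu\mid T>\nu]\le1$. Now average (5), and use Lemma 3.1 and Theorem 4.1.

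For (iii), the upper estimate follows from (5) and $Y_\nu<A$. For the lower estimate, we first show that $\min_jd_j\ge(A-1)/\mathcal I$ for large $A$. Consider a full stage, with length $\delta$ and alarm probability $q>0$.

The function $\phi(x)=x-1+e^{-x}$ is non-negative, and $\phi(\Lambda_n)-n\mathcal I$ is a zero-mean $P_0$-martingale. On a correlated pair, optional stopping and Fatou's lemma therefore give $E[\delta]\ge q(A-1)/\mathcal I$. On an uncorrelated pair, the same inequality holds for large $A$, since $\delta\ge1$ and $q\le e^{-A}$. At an index minimizing $d_j$ we have $d_j\ge E[\delta]+(1-q)d_j$, and the claim follows.

Now choose $s_j\notin\mathcal A$ with $1\le j\le K$, and let $\nu=j$. With positive probability, the first $j-1$ log-likelihood ratios are negative and the $j$th lies in $[A-2\sqrt A,\,A-\sqrt A]$. Given such a history, the current stage ends in an alarm with probability at most $e^{-\sqrt A}$, by (2). Otherwise it lasts until a walk with drift $-\mathcal J$ has fallen by at least $A-2\sqrt A$. By the strong law, the time needed for such a fall is asymptotic to $A/\mathcal J$. A new stage then begins. Hence

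$$
D^\Sigma\ge(1-o(1))\frac A{\mathcal J}+\big(1-e^{-\sqrt A}\big)\frac{A-1}{\mathcal I}. \qquad ∎
$$

For $\rho=0.7$, the value simulated in [1], part (iii) gives an asymptotic ratio to the optimum of $1+\mathcal I/\mathcal J\approx1.54$. Those simulations take $\nu=0$, so they fall under part (i).

## APPENDIX: THE PUBLISHED CONSTANT

In [1], the term $\mathcal I+\mathcal V/\mathcal I$ comes from Lorden's bound on the mean overshoot [16]. Converting overshoot into time requires a further division by $\mathcal I$, so that argument gives $1+\mathcal V/\mathcal I^2$, which is larger when $\mathcal I<1$. The published term can be obtained as follows.

*Lemma A.1:* If $\mathcal I\ge1$ or $A\ge2\mathcal I$, then $c\le A/\mathcal I+\mathcal I+\mathcal V/\mathcal I$. In the remaining case, $c\le2+\mathcal I+\mathcal V/\mathcal I$.

*Proof:* If $\mathcal I\ge1$, then $\rho>2/\pi$ and $\kappa\le\mathcal I^2+\rho^2$, so Lemma 3.1 suffices. Since $c$ is non-decreasing in $A$, it remains to treat $\mathcal I<1$ and $A\ge2\mathcal I$.

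Put $v=\mathcal I(1-\mathcal I)\le1/4$. Since $\rho^2=1-e^{-2\mathcal I}\ge2v$, we have $v\le\rho/\sqrt8\le(1-2/\pi)\rho$. Thus $\kappa\le k:=\rho+\mathcal I^2$.

Let $g(x)=x-(1-\rho)(1-e^{-x})$, which is convex and increasing on $[0,\infty)$. Since $E_0[e^{-\lambda}]=1$, we have $E_0[g(y+\lambda)]=g(y)+\mathcal I$. For $y\ge0$, given $\mu$ and $y+\lambda<0$, the variable $-(y+\lambda)$ is exponential with mean $|\mu|\le\rho$, by (1). The conditional mean of $g(y+\lambda)$ is then

$$
-|\mu|+(1-\rho)\frac{|\mu|}{1-|\mu|}\le0=g(0).
$$

Hence $g(W_n)-n\mathcal I$ is a $P_0$-submartingale. Start from $W_0=0$, and let $R$ be the overshoot when $W$ first reaches $[A,\infty)$. Optional stopping at truncated times, together with the monotonicity of $g$, gives $\mathcal Ic\le E_0[g(A+R)]$.

For $z\ge0$, let $\psi(z)=E_0[(R-z)^+]$. Conditioning on the time of crossing and the preceding position, (3) gives $\psi(z)\le kP_0(R>z)=-k\psi'(z)$. Therefore $\psi(z)\le ke^{-z/k}=E[(k\xi-z)^+]$. For $x\ge0$,

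$$
g(A+x)=g(A)+g'(A)x+\int_0^\infty g''(A+z)(x-z)^+\,dz ,
$$

with $g'(A)\ge0$ and $g''\ge0$. It follows that

$$
\mathcal Ic\le E[g(A+k\xi)]=A+k-(1-\rho)\Big(1-\frac{e^{-A}}{1+k}\Big).
$$

Finally, $e^{-A}\le1-\rho^2$ and $k\ge\rho$, so $e^{-A}/(1+k)\le1-\rho$. The right side is thus at most $A+k-\rho(1-\rho)=A+\mathcal I^2+\mathcal V$. ∎
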